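\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Rit}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf Kernel estimation of the regression error density from\\[2pt]
leave-one-out residuals: a short proof of the pointwise rate}

\medskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the model $Y=m(X)+\varepsilon$, with $\varepsilon$ independent of the
$d$-dimensional covariate $X$, the density of $\varepsilon$ can be estimated by
smoothing leave-one-out Nadaraya--Watson residuals. Samb (2011) obtained a pointwise
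rate for this estimator from a third-order expansion of the kernel and a series of
covariance calculations. We prove his theorem by a short second-moment argument,
in which the expansion is applied to the error density instead of the kernel. The
proof needs two moments of the error instead of six, one derivative of the kernel
instead of three, and no lower bound on the second-step bandwidth. It also gives a
smaller remainder, from which we deduce the rate $n^{-2/5}$ for $d\le3$ and the
asymptotic normality of the estimator.
\end{abstract}

\section{Introduction}

Suppose that $n$ independent copies $(X_i,Y_i)$ of a pair
$(X,Y)\in\Rit^d\times\Rit$ are observed, and that
\begin{equation}
Y=m(X)+\varepsilon ,
\end{equation}
where $m$ is an unknown smooth function and the centered error $\varepsilon$ is
independent of $X$. The density $f$ of $\varepsilon$ enters goodness-of-fit tests,
tests of symmetry and prediction. A natural way to estimate it is to fit $m$ first,
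and then to apply a kernel density estimator to the residuals. One then has to
measure what is lost by using residuals in place of the errors. The difficulty is
that the residuals are dependent, and that they are inserted in a kernel whose
derivatives grow as its bandwidth shrinks.

Akritas and Van Keilegom (2001) treat the corresponding question for the
distribution function of the error. M\"uller, Schick and Wefelmeyer (2004a, 2004b)
treat smooth linear functionals and a smoothed distribution function. For the
density, Cheng (2005) proves asymptotic normality after splitting the sample, and
Efromovich (2005) constructs an adaptive estimator that does as well as an oracle
who knows the errors. Gy\"orfi and Walk (2013) show that, for partitioning regression
estimates and a compactly supported, twice differentiable $f$, the first step does
not affect the rate when $d\le3$. The result that concerns us is Theorem 4.1 of Samb
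(2011), which bounds the pointwise error, without sample splitting, in terms of $d$
and of the two bandwidths. Its proof, like the versions in Samb (2010, 2012), expands
the second-step kernel to the third order and bounds each of the resulting sums
separately. It relies on a uniform convergence theorem of Einmahl and Mason (2005),
on sixth moments of the first-step error, on the conditional independence of distant
residuals, and on explicit covariance calculations for nearby ones.

We give a proof that uses none of these. Each kernel term is first averaged over its
own error. The average is a function of the first-step error whose second derivative
is bounded uniformly in the bandwidth, so one Taylor step deals with it. What is left
is a sum of conditionally centered terms, and deleting two errors at a time bounds
all their covariances at once (Lemma \ref{key}). The regression estimator then enters
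only through two mean squared errors.

The deletion device is not new. It comes from the study of cross-validation and
stability: see Rogers and Wagner (1978), Devroye and Wagner (1979), Bousquet and
Elisseeff (2002) and, for forms close to ours, Kumar et al.\ (2013), Feldman and
Vondr\'ak (2018, Lemma 4.1) and Bayle et al.\ (2020, Theorem 2). Chen, Syrgkanis and
Austern (2022) use it, under the name of double centering, to avoid sample splitting,
and related conditioning arguments appear in Schick (1987). Centering at a
conditional mean is also customary for residual empirical processes. Our contribution
is to notice that, for a leave-one-out linear smoother, the off-diagonal terms
produced by this device obey the same bound as the diagonal ones, and that this is
enough for the whole of Samb's theorem.

Section 2 defines the estimators, Section 3 lists the assumptions and Section 4
states the results. After the concluding remarks of Section 5, the theorems are
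proved in Section 6 from three lemmas, whose proofs are in the appendix.

\section{Construction of the estimators and notations}

The estimators are those of Samb (2011). Fix a set $\mathcal X_0$ inside the support
of $X$, and put
\[
I=\{i\le n: X_i\in\mathcal X_0\},\qquad N=|I|,\qquad p=\prob(X\in\mathcal X_0).
\]
Given a kernel $K_0$ on $\Rit^d$ and a bandwidth $b_0=b_0(n)$, let
\[
K_{ij}=\ind(i\in I,\ j\ne i)\,K_0\!\left(\frac{X_j-X_i}{b_0}\right),
\qquad D_i=\sum_{j=1}^nK_{ij}.
\]
For $i\in I$, the weights, the leave-one-out fit and the residual are
\[
w_{ij}=\frac{K_{ij}}{D_i},\qquad
\widehat m_{in}=\sum_{j=1}^nw_{ij}Y_j,\qquad
\widehat\varepsilon_i=Y_i-\widehat m_{in}.
\]
Thus $\widehat\varepsilon_i=\varepsilon_i-\delta_i$, where
\begin{equation}\label{delta}
\delta_i=\beta_i+\sum_{j=1}^nw_{ij}\varepsilon_j,\qquad
\beta_i=\sum_{j=1}^nw_{ij}\bigl(m(X_j)-m(X_i)\bigr).
\end{equation}
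The $w_{ij}$ and $\beta_i$ are functions of the covariates. Since $w_{ii}=0$, the
first-step error $\delta_i$ does not involve $\varepsilon_i$.

Next fix $e\in\Rit$, a kernel $K_1$ on $\Rit$ and a bandwidth $b_1=b_1(n)$, and write
$\phi(u)=b_1^{-1}K_1((u-e)/b_1)$. The residual-based estimator of $f(e)$ and its
oracle counterpart are
\begin{equation}
\widehat f_n(e)=\frac1N\sum_{i\in I}\phi(\widehat\varepsilon_i),
\qquad
\widetilde f_n(e)=\frac1N\sum_{i\in I}\phi(\varepsilon_i).
\end{equation}
Any ratio with a zero denominator may be defined arbitrarily, because by Lemma
\ref{first} the probability that one occurs tends to $0$. We shall also use
\begin{equation}\label{psi}
\psi(t)=\esp\,\phi(\varepsilon-t)=\int K_1(v)f(e+t+b_1v)\,dv,
\qquad k_n=nb_0^d,\qquad s_n=b_0^4+\frac1{k_n}.
\end{equation}
The symbol $\esp_n$ stands for expectation given $X_1,\dots,X_n$, and $c,c',C$ for
positive constants that do not depend on $n$. Inequalities are understood to hold for
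$n$ large enough.

\section{Assumptions}

\begin{description}
\item[$\bf(B_1)$] {\it We have $p>0$, and the density $g$ of $X$ is bounded away from
$0$ on $\mathcal X_0$. For some $\rho>0$, on the $\rho$-neighborhood of
$\mathcal X_0$, $g$ is of class $C^1$, $m$ is of class $C^2$, and $g$, $\nabla g$,
$\nabla m$ and $\nabla^2m$ are bounded.}
\item[$\bf(B_2)$] {\it The error $\varepsilon$ is independent of $X$, with mean $0$
and variance $\sigma^2<\infty$.}
\item[$\bf(B_3)$] {\it The density $f$ is of class $C^2$ on $\Rit$, and $f$, $f'$ and
$f''$ are bounded.}
\item[$\bf(B_4)$] {\it The kernel $K_0$ is bounded and even, vanishes outside
$[-1/2,1/2]^d$, and has integral $1$.}
\item[$\bf(B_5)$] {\it The kernel $K_1$ is even, of class $C^1$ and compactly
supported, and has integral $1$.}
\item[$\bf(B_6)$] {\it $b_0\to0$, $b_1\to0$ and $nb_0^d/\ln n\to\infty$.}
\item[$\bf(B_7)$] {\it $nb_0^{d+2}\to\infty$.}
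\end{description}

Neither kernel has to be nonnegative. Conditions $\rm(B_2)$--$\rm(B_5)$ follow from
Samb's $\rm(A_4)$--$\rm(A_7)$, which ask in addition for six moments of $\varepsilon$,
weighted bounds on $f$, continuity of $K_0$ and three derivatives of $K_1$.
Conditions $\rm(B_6)$--$\rm(B_7)$ follow from his $\rm(A_8)$--$\rm(A_9)$, which ask
that both bandwidths tend to $0$ and that
\[
nb_0^{\max(d+2,\,2d)}/\ln n\to\infty,\qquad
\ln(1/b_0)/\ln\ln n\to\infty,\qquad
n^{d+8}b_1^{7(d+4)}\to\infty .
\]

Condition $\rm(B_1)$ is his $\rm(A_1)$--$\rm(A_3)$, with one derivative of $g$ fewer
and with the uniformity over $\mathcal X_0$ written out. Samb (2011) leaves this
uniformity implicit in the list of assumptions, but describes the derivatives as
bounded, and his proofs use these bounds and the lower bound on $g$. The uniformity
is automatic when $\mathcal X_0$ is compact, as it is in Samb (2010). It cannot simply
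be omitted: if $X$ is Cauchy and $\mathcal X_0=\Rit$, then with probability tending
to $1$ the largest $X_i$ has no neighbor within $b_0$, and its residual is undefined.

\section{Main results}

We begin with Samb's theorem and with the sharper bound from which it is derived.
Two consequences of that bound follow.

\subsection{Pointwise weak consistency}

\begin{thm}[Samb, 2011, Theorem 4.1]\label{main}
Assume $\rm(B_1)$--$\rm(B_7)$. For every $e\in\Rit$,
\[
\widehat f_n(e)-f(e)=O_\prob\bigl(AMSE(b_1)+R_n(b_0,b_1)\bigr)^{1/2},
\]
where
\[
AMSE(b_1)=\esp_n\Bigl[\bigl(\widetilde f_n(e)-f(e)\bigr)^2\Bigr]
=O_\prob\Bigl(b_1^4+\frac1{nb_1}\Bigr)
\]
and, with $s_n=b_0^4+1/(nb_0^d)$,
\[
R_n(b_0,b_1)=b_0^4
+\left[\frac1{(nb_1^5)^{1/2}}+\Bigl(\frac{b_0^d}{b_1^3}\Bigr)^{1/2}\right]^2s_n^2
+\left[\frac1{b_1}+\Bigl(\frac{b_0^d}{b_1^7}\Bigr)^{1/2}\right]^2s_n^3 .
\]
\end{thm}

Here $AMSE(b_1)$ is the exact conditional risk of the oracle. At a zero of $f$ it may
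be much smaller than $b_1^4+1/(nb_1)$, and the proof covers this case too. The main
step is the following comparison with the oracle.

\begin{thm}\label{compare}
Assume $\rm(B_1)$--$\rm(B_6)$. For every $e\in\Rit$,
\[
\widehat f_n(e)-\widetilde f_n(e)
=O_\prob\left(b_0^4+\frac1{k_n^2}+\frac{s_n}{nb_1^3}+\frac{\psi'(0)^2}{n}\right)^{1/2},
\]
and $\psi'(0)$ is bounded uniformly in $n$.
\end{thm}

\subsection{First-step and second-step bandwidths for the rate $n^{-2/5}$}

Write $a_n\asymp a_n'$ when $a_n/a_n'$ stays between two positive constants.

\begin{cor}\label{rate}
Assume $\rm(B_1)$--$\rm(B_5)$, $d\le3$ and $b_0\asymp b_1\asymp n^{-1/5}$. Then
$\widehat f_n(e)-f(e)=O_\prob(n^{-2/5})$ for every $e\in\Rit$.
\end{cor}

Minimizing $AMSE+R_n$, as Samb (2011) does, gives this rate only for $d\le2$. The
case $d=3$ uses a bandwidth $b_0$ that his $\rm(A_8)$ excludes. The threshold
$d\le3$ is the one found by Gy\"orfi and Walk (2013) for partitioning estimates.

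\subsection{Asymptotic normality}

\begin{cor}\label{clt}
Assume $\rm(B_1)$--$\rm(B_7)$, $nb_0^4b_1\to0$ and $s_n/b_1^2\to0$. Then, for every
$e\in\Rit$,
\[
\sqrt{nb_1}\,\bigl(\widehat f_n(e)-\psi(0)\bigr)\stackrel d\longrightarrow
\mathcal N\Bigl(0,\ \frac{f(e)}p\int K_1^2(v)\,dv\Bigr),
\]
where $\psi(0)=f(e)+\frac12b_1^2f''(e)\int v^2K_1(v)\,dv+o(b_1^2)$.
\end{cor}

This contains Theorem 4.4 of Samb (2011). That theorem assumes $nb_0^4b_1\to0$,
$nb_0^{d+4}=O(1)$ and $k_nb_1^3\to\infty$, and the last two conditions give
$s_n/b_1^2=O(1/(k_nb_1^2))\to0$.

\section{Conclusion}

The effect of the residuals on the density estimator has three parts: a term linear
in the average first-step error, a term of the size of the first-step mean squared
error, and a centered fluctuation. Only the last involves a negative power of $b_1$,
and a single covariance identity controls it. The higher negative powers of $b_1$ in
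$R_n$ come from expanding the kernel and are not needed. The covariance argument uses
only the form (\ref{delta}) with $w_{ii}=0$, so for another leave-one-out linear
smoother only Lemma \ref{first} would have to be replaced. Our results are upper
bounds at a fixed point, and we make no claim that they are optimal for $d\ge4$.

\section{Proofs section}

\subsection*{Intermediate lemmas for Theorems \ref{main} and \ref{compare}}

Assumptions $\rm(B_1)$--$\rm(B_6)$ are in force in the three lemmas. Set
\[
\overline\delta=\frac1N\sum_{i\in I}\delta_i,\qquad
V_n=\frac1N\sum_{i\in I}\esp_n\delta_i^2,\qquad
\xi_i=\phi(\varepsilon_i-\delta_i)-\phi(\varepsilon_i)-\psi(\delta_i)+\psi(0).
\]

\begin{lem}\label{key}
Whenever $N\ge1$ and $D_i\neq0$ for all $i\in I$,
\[
\esp_n\Bigl(\frac1N\sum_{i\in I}\xi_i\Bigr)^2\le\frac{C\,V_n}{Nb_1^3}.
\]
\end{lem}

\begin{lem}\label{first}
With probability tending to $1$, $N\ge pn/2$ and $D_i\ge ck_n$ for all $i\in I$.
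Moreover,
\[
V_n=O_\prob(s_n),\qquad
\esp_n\overline\delta^{\,2}=O_\prob\Bigl(b_0^4+\frac1{k_n^2}+\frac1n\Bigr).
\]
\end{lem}

\begin{lem}\label{oracle}
Whenever $N\ge1$,
\[
\frac{\psi'(0)^2}{n}\le Cb_1\,AMSE(b_1),\qquad
AMSE(b_1)\le C\Bigl(b_1^4+\frac1{Nb_1}\Bigr).
\]
\end{lem}

\noindent
Their proofs are in Appendix A. We use Markov's inequality in its conditional form:
if $Z_n\ge0$ and $\esp_nZ_n=O_\prob(a_n)$, where $a_n$ may depend on the covariates,
then $Z_n=O_\prob(a_n)$.

\subsection*{Proof of Theorem \ref{compare}}

Differentiating (\ref{psi}) under the integral sign shows that $\psi'$ and $\psi''$
are bounded uniformly in $n$. By the definition of $\xi_i$,
\[
\widehat f_n(e)-\widetilde f_n(e)
=\frac1N\sum_{i\in I}\xi_i+\frac1N\sum_{i\in I}\bigl(\psi(\delta_i)-\psi(0)\bigr),
\]
so Taylor's formula for $\psi$ gives
\[
\bigl|\widehat f_n(e)-\widetilde f_n(e)\bigr|
\le\Bigl|\frac1N\sum_{i\in I}\xi_i\Bigr|+|\psi'(0)|\,|\overline\delta|
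+\frac CN\sum_{i\in I}\delta_i^2 .
\]
By Lemmas \ref{key} and \ref{first}, the three terms on the right are
\[
O_\prob\Bigl(\frac{s_n}{nb_1^3}\Bigr)^{1/2},\qquad
|\psi'(0)|\,O_\prob\Bigl(b_0^4+\frac1{k_n^2}+\frac1n\Bigr)^{1/2},\qquad
O_\prob(s_n).
\]
Since $|\psi'(0)|\le C$ and $s_n^2\le2(b_0^4+k_n^{-2})$, the theorem follows. \eop

\subsection*{Proof of Theorem \ref{main}}

The order of $AMSE(b_1)$ is given by Lemmas \ref{oracle} and \ref{first}, and
Markov's inequality yields $\widetilde f_n(e)-f(e)=O_\prob(AMSE(b_1))^{1/2}$. It
remains to bound the terms in Theorem \ref{compare}. Using in turn $\rm(B_7)$, the
inequality $1/k_n\le s_n$ and Lemma \ref{oracle}, we get
\[
\frac1{k_n^2}\le b_0^4\le R_n(b_0,b_1),\qquad
\frac{s_n}{nb_1^3}=\frac{b_0^d}{b_1^3}\,\frac{s_n}{k_n}
\le\frac{b_0^d}{b_1^3}\,s_n^2\le R_n(b_0,b_1),\qquad
\frac{\psi'(0)^2}n\le AMSE(b_1).
\]
The triangle inequality completes the proof. \eop

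\subsection*{Proof of Corollary \ref{rate}}

Here $k_n\ge cn^{2/5}$, so $\rm(B_6)$ holds and $s_n\le Cn^{-2/5}$. Also
$nb_1^3\asymp n^{2/5}$. Every term in the parenthesis of Theorem \ref{compare} is
therefore $O(n^{-4/5})$, and $AMSE(b_1)=O_\prob(n^{-4/5})$ by Lemmas \ref{oracle} and
\ref{first}. \eop

\subsection*{Proof of Corollary \ref{clt}}

Theorem \ref{compare} and $\rm(B_7)$ give
\[
nb_1\bigl(\widehat f_n(e)-\widetilde f_n(e)\bigr)^2
=O_\prob\bigl(nb_0^4b_1+s_n/b_1^2+b_1\bigr)=o_\prob(1).
\]
Next, $\sqrt{nb_1}\,(\widetilde f_n(e)-\psi(0))$ is $n/N$ times the sum of the $n$
independent centered variables
$(b_1/n)^{1/2}\ind(X_i\in\mathcal X_0)(\phi(\varepsilon_i)-\psi(0))$. These are
bounded by $C(nb_1)^{-1/2}$, which tends to $0$ because $k_nb_1^2\to\infty$. Their
variances add up to $pb_1\Var\phi(\varepsilon)\to pf(e)\int K_1^2$. Lindeberg's
theorem (Chebyshev's inequality if $f(e)=0$) and $n/N\to1/p$ give the limit law. The
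expression for $\psi(0)$ is Taylor's formula in (\ref{psi}). \eop

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of the intermediate results}

\subsection*{Proof of Lemma \ref{key}}

Put $H(u,t)=\phi(u-t)-\phi(u)-\psi(t)+\psi(0)$. This function is bounded,
$H(u,0)=0$, and $\xi_i=H(\varepsilon_i,\delta_i)$. For all real $t$ and $t'$,
\begin{equation}\label{H}
\esp H(\varepsilon,t)=0,\qquad
\esp\bigl(H(\varepsilon,t)-H(\varepsilon,t')\bigr)^2\le L(t-t')^2,
\end{equation}
where $L=\|f\|_\infty\|\phi'\|_2^2\le Cb_1^{-3}$. Indeed, the second expectation is
the variance of $\phi(\varepsilon-t)-\phi(\varepsilon-t')$. It is thus at most
$\|f\|_\infty\|\phi(\cdot-t)-\phi(\cdot-t')\|_2^2$, and
$\|\phi(\cdot-t)-\phi(\cdot-t')\|_2\le|t-t'|\,\|\phi'\|_2$.

For distinct $i,j\in I$, delete $\varepsilon_j$ from $\xi_i$ by setting
$\xi_{ij}=H(\varepsilon_i,\delta_i-w_{ij}\varepsilon_j)$. In $\xi_i$ and in $\xi_{ij}$,
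the second argument of $H$ does not involve $\varepsilon_i$. Integrating first over
$\varepsilon_i$, we obtain from (\ref{H})
\[
\esp_n\xi_i^2\le L\,\esp_n\delta_i^2,\qquad
\esp_n(\xi_i-\xi_{ij})^2\le L\sigma^2w_{ij}^2 .
\]
Also by (\ref{H}), both $\xi_i$ and $\xi_{ij}$ integrate to $0$ over $\varepsilon_i$,
whereas $\xi_{ji}$ does not involve $\varepsilon_i$. Hence
$\esp_n[\xi_i\xi_{ji}]=\esp_n[\xi_{ij}\xi_{ji}]=0$ and, exchanging $i$ and $j$,
$\esp_n[\xi_{ij}\xi_j]=0$. Consequently,
\[
\esp_n[\xi_i\xi_j]=\esp_n\bigl[(\xi_i-\xi_{ij})(\xi_j-\xi_{ji})\bigr]
\le\tfrac12L\sigma^2(w_{ij}^2+w_{ji}^2).
\]
Finally, $\sigma^2\sum_jw_{ij}^2\le\esp_n\delta_i^2$ by (\ref{delta}), so that
\[
\esp_n\Bigl(\sum_{i\in I}\xi_i\Bigr)^2
\le L\sum_{i\in I}\Bigl(\esp_n\delta_i^2+\sigma^2\sum_{j=1}^nw_{ij}^2\Bigr)
\le2LNV_n .
\]
Dividing by $N^2$ gives the lemma. \eop

\subsection*{Proof of Lemma \ref{first}}

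For $x\in\mathcal X_0$, let $\kappa=K_0((X-x)/b_0)$ and $\Delta=m(X)-m(x)$. The
substitution $X=x+b_0z$ gives, uniformly in $x$,
\begin{equation}\label{mom}
\esp\kappa=b_0^d\bigl(g(x)+O(b_0)\bigr),\qquad
\esp\kappa^2\le Cb_0^d,\qquad
|\esp[\kappa\Delta]|+\esp[\kappa^2\Delta^2]\le Cb_0^{d+2}.
\end{equation}
The bound on $\esp[\kappa\Delta]$ holds because
$(m(x+b_0z)-m(x))\,g(x+b_0z)=b_0\,g(x)\nabla m(x)\cdot z+O(b_0^2)$ and
$\int zK_0(z)\,dz=0$.

Given $X_i=x\in\mathcal X_0$, the variable $D_i$ is a sum of $n-1$ independent copies
of $\kappa$, with mean at least $2ck_n$ and variance at most $Ck_n$. Bernstein's
inequality states that a sum $S$ of independent variables, each within $M$ of its
mean, satisfies $\prob(S\le\esp S-t)\le\exp(-t^2/(2\Var S+2Mt/3))$ for $t>0$. Taking
$t=ck_n$ and summing over $i$ yields
\[
\prob(D_i<ck_n\text{ for some }i\in I)\le n\exp(-c'k_n)\to0
\]
by $\rm(B_6)$. With the law of large numbers for $N$, this proves the first claim.

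Let $U_i=\sum_jK_{ij}(m(X_j)-m(X_i))$ and $W_j=\sum_i|K_{ij}|$. On the event of the
first claim, $|\beta_i|\le C|U_i|/k_n$ and $|w_{ij}|\le C|K_{ij}|/k_n$. So, by
(\ref{delta}),
\begin{align*}
V_n&=\frac1N\sum_{i\in I}\Bigl(\beta_i^2+\sigma^2\sum_jw_{ij}^2\Bigr)
\le\frac C{nk_n^2}\sum_{i=1}^n\Bigl(U_i^2+\sum_jK_{ij}^2\Bigr),\\
\esp_n\overline\delta^{\,2}
&=\Bigl(\frac1N\sum_{i\in I}\beta_i\Bigr)^2
+\frac{\sigma^2}{N^2}\sum_{j=1}^n\Bigl(\sum_{i\in I}w_{ij}\Bigr)^2
\le\frac C{nk_n^2}\sum_{i=1}^nU_i^2+\frac C{n^2k_n^2}\sum_{j=1}^nW_j^2 .
\end{align*}
A sum of $n-1$ independent copies of a variable $\zeta$ has second moment at most
$n\esp\zeta^2+(n\esp\zeta)^2$. Conditioning on $X_i$ and using (\ref{mom}), we get
\[
\esp U_i^2\le C(k_nb_0^2+k_n^2b_0^4),\qquad \esp\sum_jK_{ij}^2\le Ck_n .
\]
Given $X_j$, the terms of $W_j$ with $i\neq j$ are i.i.d., bounded, and nonzero with
probability at most $b_0^d\sup_{\mathcal X_0}g$. Hence
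$\esp W_j^2\le C(k_n+k_n^2)\le Ck_n^2$. Markov's inequality now gives
\[
V_n=O_\prob\Bigl(\frac{b_0^2}{k_n}+b_0^4+\frac1{k_n}\Bigr),\qquad
\esp_n\overline\delta^{\,2}=O_\prob\Bigl(\frac{b_0^2}{k_n}+b_0^4+\frac1n\Bigr).
\]
These are the stated orders, since $b_0\le1$ and $2b_0^2/k_n\le b_0^4+k_n^{-2}$. \eop

\subsection*{Proof of Lemma \ref{oracle}}

Because the errors are independent of the covariates,
\begin{equation}\label{amse}
AMSE(b_1)=\bigl(\psi(0)-f(e)\bigr)^2+\frac{\Var\phi(\varepsilon)}N .
\end{equation}
Taylor's formula in (\ref{psi}) and $\int vK_1(v)\,dv=0$ give
$|\psi(0)-f(e)|\le Cb_1^2$, while
$\esp\phi(\varepsilon)^2\le\|f\|_\infty\|\phi\|_2^2\le C/b_1$. This is the second
inequality of the lemma.

For the first, note that $0\le f(u+t)\le f(u)+tf'(u)+\|f''\|_\infty t^2/2$ for all
$t$. The discriminant of this quadratic is therefore nonpositive, that is,
$f'(u)^2\le2\|f''\|_\infty f(u)$ (an inequality usually credited to Glaeser, 1963).
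Let $J$ be an interval of length $Cb_1$ outside which $\phi$ vanishes. Two
applications of the Cauchy--Schwarz inequality give
\[
\psi'(0)^2=\Bigl(\int_J\phi f'\Bigr)^2\le|J|\int\phi^2(f')^2
\le Cb_1\,\esp\phi(\varepsilon)^2,
\]
\[
\bigl(\esp\phi(\varepsilon)\bigr)^2
\le\prob(\varepsilon\in J)\,\esp\phi(\varepsilon)^2
\le\tfrac12\,\esp\phi(\varepsilon)^2 .
\]
By the second line and (\ref{amse}),
$\esp\phi(\varepsilon)^2\le2\Var\phi(\varepsilon)\le2n\,AMSE(b_1)$. Inserting this in
the first line finishes the proof. \eop

\end{document}
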